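# A Globally Converged Algorithm for Tikhonov Regularized Nonnegative Matrix Factorization with a Sharp Threshold for the Regularization Parameter

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give an algorithm that converges to the global minimum of Tikhonov regularized nonnegative matrix factorization (NMF), and we determine how much regularization such an algorithm needs. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the data matrix and $\lambda$ the regularization parameter, and fix the number of factors $R$ and an integer $k$. For every nonnegative data matrix, the algorithm comes within $\frac{R-1}{2}(\sigma_{k+1}-\lambda)_+^2+\epsilon\sigma_1^2$ of the global minimum in time polynomial in the input length and $1/\epsilon$. For $R\ge2$ and $k\ge1$, the constant $\frac{R-1}{2}$ cannot be lowered unless P = NP. Thus $\lambda=\sigma_{k+1}$ is a sharp threshold for tractability, and it supplies an automatic choice of the parameter. Above the threshold, we show that the objective is the pointwise minimum of a family of auxiliary functions that are convex in both factors jointly, and the dimension of this family does not depend on the size of the data. Global convergence therefore persists under arbitrary convex auxiliary constraints and penalties.

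## I. INTRODUCTION

Nonnegative matrix factorization (NMF) represents a data matrix $\mathbf A\in\mathbb R_+^{M\times N}$ as
$$\mathbf A\approx\mathbf{BC},\tag{1}$$
where $\mathbf B\in\mathbb R_+^{M\times R}$, $\mathbf C\in\mathbb R_+^{R\times N}$, and $R\le\min(M,N)$ is the number of factors. In Tikhonov regularized NMF, the factors are obtained from
$$\min_{\mathbf B,\mathbf C\ge\mathbf 0}\ \frac12\|\mathbf A-\mathbf{BC}\|_F^2+\frac\lambda2\|\mathbf B\|_F^2+\frac\lambda2\|\mathbf C\|_F^2.\tag{2}$$
The case $\lambda=0$ is the standard NMF popularized by Lee and Seung [1], [2].

Tikhonov terms and other auxiliary constraints are used to suppress noise and to express prior knowledge, e.g., [3]. Mirzal [4] raised two questions about them: how to obtain converged algorithms for NMF with auxiliary constraints, and how to determine the regularization parameters. He approached the first with the additive update rules analyzed by Lin [5], and the second with the L-curve rule of Oraintara et al. [6]. There, as in later analyses of regularized NMF [7], [8], convergence refers to a stationary point. A stationary point can be far from optimal. For instance, $\mathbf B=\mathbf 0$, $\mathbf C=\mathbf 0$ is always one.

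Much less is known about the global minimum. NMF is NP-hard [9]. For fixed $R$, an exact factorization can be found in polynomial time if one exists [10], [11]. If a factorization with relative error $\epsilon$ exists, the algorithm of Arora et al. [10] finds one with relative error $O(R^{1/4}\sqrt\epsilon)$. However, Vandaele [12] proved that minimizing the error is strongly NP-hard already for $R=2$ (he also reports a concurrent proof posted by Colbrook). For regularized factorizations, Haeffele and Vidal [13] showed that a local minimizer with an unused factor is global, which requires $R$ to be large enough. Approximation schemes exist for projective NMF [14] and for ridge regularized weighted approximation with unconstrained factors [15], but their running times have $1/\epsilon$ in the exponent.

In this work, we show that Tikhonov regularization changes the complexity of NMF, and we find exactly where the change happens. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathbf A$, let $J^*$ be the minimum in eq. 2, and write $x_+=\max(x,0)$. For fixed $R$ and $k$, we compute nonnegative factors with objective value at most
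$$J^*+\frac{R-1}{2}(\sigma_{k+1}-\lambda)_+^2+\epsilon\sigma_1^2\tag{3}$$
in time polynomial in the input length and $1/\epsilon$ (theorem 6). No separability, uniqueness, or randomness is assumed. For $R\ge2$ and $k\ge1$, achieving any smaller constant than $(R-1)/2$ is NP-hard (theorem 9). In particular, eq. 2 can be solved to any accuracy $\epsilon\sigma_1^2$ in such time when $\lambda\ge\sigma_{k+1}$, and this becomes NP-hard if the condition is relaxed to $\lambda\ge(1-1/N)\sigma_{k+1}$.

The result bears on both questions of [4]. Above the threshold, the algorithm reaches the global minimum under any convex auxiliary constraints, and also with a separate parameter for each row and column (theorem 5). The threshold itself determines a parameter, $\lambda=\sigma_{R+1}$, which makes every instance tractable and never exceeds the spectral norm of the noise (theorem 7).

The main tool is a family of auxiliary functions. Those of Lee and Seung [2] are convex in one factor while the other is fixed. Ours are convex in both factors together and are indexed by only $kR+R(R+1)/2$ numbers, so a grid over the family can be searched. Searching a grid over a few concave directions is an idea used by Vavasis [16] in indefinite quadratic programming, and the number of large eigenvalues plays a similar role in spectral algorithms [17]. The new difficulty here is the nonconvex quartic term $\|\mathbf{BC}\|_F^2$, which is not a function of a few linear coordinates.

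## II. TIKHONOV REGULARIZED NMF

We use the general objective of [4],
$$J(\mathbf W)=\frac12\|\mathbf A-\mathbf{BC}\|_F^2+\frac12\|\sqrt{\boldsymbol\beta}\,\mathbf B\|_F^2+\frac12\|\mathbf C\sqrt{\boldsymbol\alpha}\|_F^2,\qquad \mathbf W=\begin{bmatrix}\mathbf B\\ \mathbf C^T\end{bmatrix},$$
where $\boldsymbol\beta$ and $\boldsymbol\alpha$ are nonnegative diagonal matrices. Eq. 2 is the *uniform case* $\boldsymbol\beta=\lambda\mathbf I$, $\boldsymbol\alpha=\lambda\mathbf I$. Throughout, $\mathbf A\neq\mathbf 0$, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|_2$ is the spectral norm, and $\succeq$ is the semidefinite order. The $i$-th largest singular value of $\mathbf X$ is $\sigma_i(\mathbf X)$, taken as zero when $i$ exceeds the rank.

Define
$$\mathbf K=\begin{bmatrix}\boldsymbol\beta&-\mathbf A\\-\mathbf A^T&\boldsymbol\alpha\end{bmatrix},\qquad \mathbf S(\mathbf W)=\frac{\mathbf B^T\mathbf B+\mathbf{CC}^T}{2},\qquad \mathbf D(\mathbf W)=\frac{\mathbf B^T\mathbf B-\mathbf{CC}^T}{2}.$$
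The matrix $\mathbf D(\mathbf W)$ is the imbalance familiar from unconstrained factorization [18]. Direct expansion gives
$$J(\mathbf W)=\frac12\|\mathbf A\|_F^2+\frac12\operatorname{tr}(\mathbf W^T\mathbf{KW})+\frac12\|\mathbf{BC}\|_F^2,\tag{4}$$
$$\|\mathbf{BC}\|_F^2=\langle\mathbf B^T\mathbf B,\mathbf{CC}^T\rangle=\|\mathbf S(\mathbf W)\|_F^2-\|\mathbf D(\mathbf W)\|_F^2.\tag{5}$$

Regularization removes negative eigenvalues of $\mathbf K$. To measure this effect, we call $\mathbf L\in\mathbb R^{(M+N)\times k}$ a *splitting of order $k$ with defect $t$* if $\|\mathbf L\|_2^2\le\sigma_1$, $0\le t\le\sigma_1$, and
$$\mathbf K+\mathbf{LL}^T+\begin{bmatrix}\mathbf 0&\mathbf E\\ \mathbf E^T&\mathbf 0\end{bmatrix}\succeq\mathbf 0\quad\text{for some }\mathbf E\text{ with }\|\mathbf E\|_2\le t.\tag{6}$$

*Lemma 1:*

1) In the uniform case there is a splitting of order $k$ with defect $t=(\sigma_{k+1}-\lambda)_+$.
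2) If $\boldsymbol\beta$ and $\boldsymbol\alpha$ are positive definite and $\sigma_{k+1}(\boldsymbol\beta^{-1/2}\mathbf A\boldsymbol\alpha^{-1/2})\le1$, there is a splitting of order $k$ with defect zero.

*Proof:* 1) Let $\mathbf A=\sum_i\sigma_i\mathbf u_i\mathbf v_i^T$ be a singular value decomposition. The vectors $[\mathbf u_i;\pm\mathbf v_i]$ are eigenvectors of $\mathbf K$ with eigenvalues $\lambda\mp\sigma_i$, and the remaining eigenvalues equal $\lambda$. Let the $i$-th column of $\mathbf L$ be $\sqrt{(\sigma_i-\lambda)_+/2}\,[\mathbf u_i;\mathbf v_i]$, and let $\mathbf E=\sum_{i>k}(\sigma_i-\lambda)_+\mathbf u_i\mathbf v_i^T$. The term $\mathbf{LL}^T$ raises the negative eigenvalues with $i\le k$ to zero. The term with $\mathbf E$ replaces $\sigma_i$ by $\min(\sigma_i,\lambda)$ for $i>k$. So eq. 6 holds.

2) The matrix $\mathbf K$ is congruent to the corresponding matrix for the data $\boldsymbol\beta^{-1/2}\mathbf A\boldsymbol\alpha^{-1/2}$ with $\lambda=1$. Hence it has at most $k$ negative eigenvalues. Take $\mathbf E=\mathbf 0$ and let $\mathbf{LL}^T$ be the negative part of $\mathbf K$. The norm bound follows from $\mathbf K\succeq-\sigma_1\mathbf I$. ∎

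Any positive parameters, such as values suggested by the L-curve, satisfy part 2 after both $\boldsymbol\beta$ and $\boldsymbol\alpha$ are multiplied by $\max\{1,\sigma_{k+1}(\boldsymbol\beta^{-1/2}\mathbf A\boldsymbol\alpha^{-1/2})\}$.

We describe auxiliary constraints by a closed proper convex function $\varphi$ and consider
$$F^*=\min_{\mathbf W}F(\mathbf W),\qquad F=J+\varphi.\tag{7}$$
We assume that $\varphi$ is infinite outside
$$\Omega=\{\mathbf W\ge\mathbf 0:\|\mathbf W\|_F^2\le\rho\},\qquad\text{where }\rho\ge2\sigma_1.$$
Examples are $L_1$ sparseness, smoothness and graph penalties, total variation, sum-to-one constraints, and the symmetry constraint $\mathbf B=\mathbf C^T$. For eq. 2, $\varphi$ is the indicator function of $\Omega$, and the next lemma gives a suitable radius.

*Lemma 2:* Eq. 2 has a global minimizer with $\|\mathbf W\|_F^2\le2R\sigma_1$.

*Proof:* Take any $\mathbf W\ge\mathbf 0$. Rescale the $r$-th column of $\mathbf B$ and the $r$-th row of $\mathbf C$, keeping their product, so that they have the same squared norm $\nu_r$. If one of them is zero, set both to zero. This does not increase $J$. Suppose $\nu=\sum_r\nu_r>0$. Then $\|\mathbf W\|_F^2=2\nu$, and nonnegativity gives $\|\mathbf{BC}\|_F^2\ge\sum_r\nu_r^2\ge\nu^2/R$. By eq. 4, $J(\sqrt a\,\mathbf W)$ is minimized over $a\ge0$ at
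$$a=\frac{\big(-\operatorname{tr}(\mathbf W^T\mathbf{KW})\big)_+}{2\|\mathbf{BC}\|_F^2}.\tag{8}$$
Here $a\le R\sigma_1/\nu$, so $\|\sqrt a\,\mathbf W\|_F^2\le2R\sigma_1$. Thus the infimum of $J$ equals its minimum over the stated compact set. ∎

## III. A GLOBALLY CONVERGED ALGORITHM FOR TIKHONOV REGULARIZED NMF

Fix a splitting $\mathbf L$ of order $k$ with defect $t$. The auxiliary functions are indexed by pairs $\theta=(\mathbf Y,\mathbf D)$, where $\mathbf Y\in\mathbb R^{k\times R}$ and $\mathbf D$ is a symmetric $R\times R$ matrix. With the norm $\|\theta\|^2=\|\mathbf Y\|_F^2+\|\mathbf D\|_F^2$, these pairs form a Euclidean space of dimension
$$d=kR+\frac{R(R+1)}2.$$
Put $\Theta(\mathbf W)=(\mathbf L^T\mathbf W,\mathbf D(\mathbf W))$, and define the closed convex set
$$\mathcal S_{\mathbf D}=\left\{\mathbf S=\mathbf S^T:\ \begin{bmatrix}\mathbf S+\mathbf D&t\mathbf I\\ t\mathbf I&\mathbf S-\mathbf D\end{bmatrix}\succeq\mathbf 0\right\}.\tag{9}$$
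The auxiliary function with index $\theta$ is
$$G_\theta(\mathbf W)=J(\mathbf W)+\frac12\|\Theta(\mathbf W)-\theta\|^2-\frac12\min_{\mathbf S\in\mathcal S_{\mathbf D}}\|\mathbf S(\mathbf W)-\mathbf S\|_F^2.\tag{10}$$

Let $\bar{\mathbf S}$ be the projection of $\mathbf S(\mathbf W)$ onto $\mathcal S_{\mathbf D}$. Half the squared distance to a closed convex set is differentiable, and its gradient is the point minus its projection. So eq. 4 and eq. 5 give
$$\nabla G_\theta(\mathbf W)=\mathbf{KW}+\mathbf L(\mathbf L^T\mathbf W-\mathbf Y)+\begin{bmatrix}\mathbf B(\bar{\mathbf S}-\mathbf D)\\ \mathbf C^T(\bar{\mathbf S}+\mathbf D)\end{bmatrix}.\tag{11}$$
This is the gradient of $J$ with two changes. A term of rank at most $k$ is added, and the matrices $\mathbf{CC}^T$ and $\mathbf B^T\mathbf B$ are replaced by $\bar{\mathbf S}-\mathbf D$ and $\bar{\mathbf S}+\mathbf D$.

Given a tolerance $0<\tau\le\rho^2$, let $\mathcal N$ be the set of points of norm at most $2\rho$ in a cubic lattice of spacing $2\sqrt{\tau/d}$ in the index space. Set
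$$\Lambda=\|\mathbf K\|_2+7\sqrt R\,\rho,\qquad T=\lceil4\Lambda\rho/\tau\rceil.$$
Algorithm 1 applies $T$ additive updates for each point of $\mathcal N$.

---

**Algorithm 1** A generic algorithm for Tikhonov regularized NMF with convex auxiliary constraints.

**for each** $\theta\in\mathcal N$ **do**

1. Choose any $\mathbf W^{(0)}$ with $\varphi(\mathbf W^{(0)})<\infty$.
2. For $j=0,\dots,T-1$, set
$$\mathbf W^{(j+1)}\leftarrow\operatorname{prox}_{\varphi/\Lambda}\Big(\mathbf W^{(j)}-\tfrac1\Lambda\nabla G_\theta(\mathbf W^{(j)})\Big).\tag{12}$$
3. Set $\mathbf W_\theta\leftarrow\mathbf W^{(T)}$ and $g_\theta\leftarrow G_\theta(\mathbf W_\theta)+\varphi(\mathbf W_\theta)$.

**return** $\hat{\mathbf W}=\mathbf W_\theta$ for a $\theta$ with the smallest $g_\theta$.

---

Here $\operatorname{prox}_{\varphi/\Lambda}(\mathbf X)$ minimizes $\varphi(\mathbf W)+\frac\Lambda2\|\mathbf W-\mathbf X\|_F^2$. When $\varphi$ is the indicator function of $\Omega$, it sets the negative entries to zero and then rescales into the ball if necessary. Algorithm 2 specializes the method to eq. 2.

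---

**Algorithm 2** A globally converged algorithm for eq. 2.

Input: $\mathbf A$, $R$, $0<\epsilon\le1$, and optionally $k$ and $\lambda$. The defaults are $k=R$ and $\lambda=\sigma_{k+1}$.

1. If $\lambda>\sigma_1$, return $\mathbf W=\mathbf 0$.
2. Compute $\hat{\mathbf W}$ by algorithm 1, with the splitting of lemma 1, part 1, $\rho=2R\sigma_1$, $\tau=\epsilon\sigma_1^2$, and $\varphi$ the indicator function of $\Omega$.
3. Set $\mathbf W_1\leftarrow\sqrt a\,\hat{\mathbf W}$, with $a$ from eq. 8 ($a=0$ if $\hat{\mathbf B}\hat{\mathbf C}=\mathbf 0$).
4. Let $\mathbf W_2$ have first column $\sqrt{\sigma_1-\lambda}\,[\,|\mathbf u_1|;|\mathbf v_1|\,]$, with absolute values taken entrywise, and all other columns zero.

**return** whichever of $\mathbf W_1$ and $\mathbf W_2$ has the smaller $J$.

---

*Theorem 1:* For every $\mathbf W\in\Omega$ there is $\theta\in\mathcal N$ with $\|\Theta(\mathbf W)-\theta\|^2\le\tau$. Moreover, $|\mathcal N|\le(7\rho/\sqrt\tau)^d$.

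*Proof:* On $\Omega$ we have $\|\Theta(\mathbf W)\|^2\le\sigma_1\rho+\rho^2/4\le\rho^2$. The nearest lattice point is within distance $\sqrt\tau\le\rho$, so it belongs to $\mathcal N$. The lattice cubes centered at the points of $\mathcal N$ have disjoint interiors and lie in the ball of radius $3\rho$. That ball has volume at most $(2\pi e/d)^{d/2}(3\rho)^d$. Dividing by $(2\sqrt{\tau/d})^d$ gives the bound. ∎

## IV. CONVERGENCE ANALYSIS

Global convergence will follow from theorem 1 and three properties.

1) Each $G_\theta$ is convex in $(\mathbf B,\mathbf C)$ jointly.
2) Each $G_\theta$ lies above $J$, up to a term caused by the defect, and exceeds $J$ by at most $\frac12\|\Theta(\mathbf W)-\theta\|^2$.
3) The update rule eq. 12 minimizes $G_\theta+\varphi$.

We prove these in turn, combine them, and then consider the regularization parameter.

### A. The joint convexity of $G_\theta$

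*Theorem 2:* For every $\theta$, $G_\theta$ is convex on $\mathbb R^{(M+N)\times R}$.

*Proof:* By eq. 10, $G_\theta$ is the maximum over $\mathbf S\in\mathcal S_{\mathbf D}$ of
$$q_{\mathbf S}(\mathbf W)=J(\mathbf W)+\tfrac12\|\mathbf L^T\mathbf W-\mathbf Y\|_F^2+\tfrac12\|\mathbf D(\mathbf W)-\mathbf D\|_F^2-\tfrac12\|\mathbf S(\mathbf W)-\mathbf S\|_F^2.$$
By eq. 5 the quartic terms cancel. So $q_{\mathbf S}$ is a quadratic polynomial, and twice its homogeneous quadratic part is
$$\operatorname{tr}\big(\mathbf W^T(\mathbf K+\mathbf{LL}^T)\mathbf W\big)+\langle\mathbf S-\mathbf D,\mathbf B^T\mathbf B\rangle+\langle\mathbf S+\mathbf D,\mathbf{CC}^T\rangle.\tag{13}$$

Write $\mathbf E=t\mathbf O$ with $\|\mathbf O\|_2\le1$. By eq. 6, the first term of eq. 13 is at least $-2t\langle\mathbf O,\mathbf{BC}\rangle$. Evaluating the quadratic form of eq. 9 at each row of $[\mathbf{OC}^T,\,-\mathbf B]$ and summing gives
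$$\operatorname{tr}\big(\mathbf{OC}^T(\mathbf S+\mathbf D)\mathbf{CO}^T\big)+\langle\mathbf S-\mathbf D,\mathbf B^T\mathbf B\rangle\ge2t\langle\mathbf O,\mathbf{BC}\rangle.$$
The trace is at most $\langle\mathbf S+\mathbf D,\mathbf{CC}^T\rangle$, because $\mathbf S+\mathbf D\succeq\mathbf 0$ and $\mathbf O^T\mathbf O\preceq\mathbf I$. Hence eq. 13 is nonnegative. Every $q_{\mathbf S}$ is therefore convex, and so is their maximum. ∎

### B. The bounding property of $G_\theta$

Define the defect term
$$\Delta(\mathbf W)=\frac12\sum_{r=1}^R\big(t-\sigma_r(\mathbf{BC})\big)_+^2\le\frac R2t^2.$$
The next lemma controls the term subtracted in eq. 10.

*Lemma 3:* For all $\mathbf W$ and all symmetric $\mathbf D$,
$$\min_{\mathbf S\in\mathcal S_{\mathbf D}}\|\mathbf S(\mathbf W)-\mathbf S\|_F^2\le\|\mathbf D-\mathbf D(\mathbf W)\|_F^2+2\Delta(\mathbf W).$$

*Proof:* Both sides are continuous in $\mathbf W$, so we may assume that $\mathbf B$ and $\mathbf C$ have rank $R$. Denote the minimum by $h$ and put $\mathbf D'=\mathbf D-\mathbf D(\mathbf W)$.

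A large multiple of $\mathbf I$ satisfies eq. 9 strictly. By Lagrange duality there is a positive semidefinite multiplier, which we write as $[\mathbf U,-\mathbf V]^T[\mathbf U,-\mathbf V]$ with $\mathbf U,\mathbf V\in\mathbb R^{2R\times R}$, such that
$$h=\min_{\mathbf S=\mathbf S^T}\Big\{\|\mathbf S-\mathbf S(\mathbf W)\|_F^2-\langle\mathbf P,\mathbf S+\mathbf D\rangle-\langle\mathbf Q,\mathbf S-\mathbf D\rangle+2t\operatorname{tr}\mathbf X\Big\},$$
where $\mathbf P=\mathbf U^T\mathbf U$, $\mathbf Q=\mathbf V^T\mathbf V$, and $\mathbf X=\mathbf{UV}^T$. The minimizer is $\mathbf S(\mathbf W)+(\mathbf P+\mathbf Q)/2$. Thus
$$h=2t\operatorname{tr}\mathbf X-\|\mathbf{UB}^T\|_F^2-\|\mathbf{VC}\|_F^2-\langle\mathbf P-\mathbf Q,\mathbf D'\rangle-\tfrac14\|\mathbf P+\mathbf Q\|_F^2.$$
We have $-\langle\mathbf P-\mathbf Q,\mathbf D'\rangle\le\|\mathbf D'\|_F^2+\frac14\|\mathbf P-\mathbf Q\|_F^2$ and $\langle\mathbf P,\mathbf Q\rangle=\|\mathbf X\|_F^2$. Consequently,
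$$h\le\|\mathbf D'\|_F^2+2t\operatorname{tr}\mathbf X-\|\mathbf X\|_F^2-\|\mathbf{UB}^T\|_F^2-\|\mathbf{VC}\|_F^2.\tag{14}$$

Let $\mathbf{BC}=\mathbf U_0\boldsymbol\Sigma\mathbf V_0^T$ be a compact singular value decomposition, with singular values $s_1\ge\dots\ge s_R>0$. There is an invertible $\mathbf T$ with $\mathbf B=\mathbf U_0\boldsymbol\Sigma^{1/2}\mathbf T$ and $\mathbf C=\mathbf T^{-1}\boldsymbol\Sigma^{1/2}\mathbf V_0^T$. Let $\mathbf p_r$ and $\mathbf q_r$ be the columns of $\mathbf{UT}^T$ and $\mathbf{VT}^{-1}$. Then $\mathbf X=\sum_r\mathbf p_r\mathbf q_r^T$ and
$$\|\mathbf{UB}^T\|_F^2+\|\mathbf{VC}\|_F^2=\sum_rs_r(\|\mathbf p_r\|^2+\|\mathbf q_r\|^2)\ge2\sum_rs_r\|\mathbf p_r\|\|\mathbf q_r\|.$$

The rank of $\mathbf X$ is at most $R$. List its $R$ largest singular values in increasing order as $x_1\le\dots\le x_R$. Removing the first $j$ terms $\mathbf p_r\mathbf q_r^T$ from $\mathbf X$ leaves a matrix of rank at most $R-j$. The Eckart–Young–Mirsky theorem for the nuclear norm therefore gives
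$$\sum_{r\le j}\|\mathbf p_r\|\|\mathbf q_r\|\ge\sum_{r\le j}x_r.$$
Multiplying by $s_j-s_{j+1}$, with $s_{R+1}=0$, and summing over $j$ gives $\sum_rs_r\|\mathbf p_r\|\|\mathbf q_r\|\ge\sum_rs_rx_r$. Since $\operatorname{tr}\mathbf X\le\sum_rx_r$, eq. 14 yields
$$h-\|\mathbf D'\|_F^2\le\sum_r\big(2(t-s_r)x_r-x_r^2\big)\le\sum_r(t-s_r)_+^2.\qquad∎$$

*Theorem 3:* For all $\theta$ and $\mathbf W$,
$$J(\mathbf W)-\Delta(\mathbf W)\le G_\theta(\mathbf W)\le J(\mathbf W)+\tfrac12\|\Theta(\mathbf W)-\theta\|^2.$$
If $t=0$, then $J=\min_\theta G_\theta$ everywhere, and
$$J\le\min_{\theta\in\mathcal N}G_\theta\le J+\tau/2\quad\text{on }\Omega.\tag{15}$$

*Proof:* The upper bound is immediate from eq. 10, and the lower bound follows from lemma 3. If $t=0$, then $\Delta=0$. Taking $\theta=\Theta(\mathbf W)$ gives the identity, and theorem 1 gives eq. 15. ∎

### C. The convergence of sequence $G_\theta(\mathbf W^{(j)})+\varphi(\mathbf W^{(j)})$

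*Theorem 4:* Let $\theta\in\mathcal N$ and $F_\theta=G_\theta+\varphi$. Under update rule eq. 12, $F_\theta(\mathbf W^{(j)})$ is nonincreasing, and $g_\theta\le\min F_\theta+\tau/2$.

*Proof:* We first show that $\nabla G_\theta$ is $\Lambda$-Lipschitz on $\Omega$. There, $\|\mathbf S(\mathbf W)\|_F\le\rho/2$ and $\mathbf S(\cdot)$ is $\sqrt\rho$-Lipschitz. Projections are nonexpansive, so $\bar{\mathbf S}$ is also a $\sqrt\rho$-Lipschitz function of $\mathbf W$.

The matrix $\mathbf S(\mathbf W)+(\|\mathbf D\|_2+t)\mathbf I$ belongs to $\mathcal S_{\mathbf D}$, and $\|\mathbf D\|_2+t\le5\rho/2$. Hence $\|\bar{\mathbf S}-\mathbf S(\mathbf W)\|_F\le\frac52\sqrt R\,\rho$, and so $\|\bar{\mathbf S}\pm\mathbf D\|_2\le5\sqrt R\,\rho$. The three terms of eq. 11 thus have Lipschitz constants at most $\|\mathbf K\|_2$, $\rho/2$, and $5\sqrt R\,\rho+\rho$. Their sum is at most $\Lambda$.

All iterates lie in the convex set $\Omega$, and $G_\theta$ is convex by theorem 2. The standard proximal gradient inequality [19, Lemma 2.3] then states that, for every $\mathbf W$,
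$$F_\theta(\mathbf W^{(j+1)})\le F_\theta(\mathbf W)+\frac\Lambda2\Big(\|\mathbf W^{(j)}-\mathbf W\|_F^2-\|\mathbf W^{(j+1)}-\mathbf W\|_F^2\Big).$$
Taking $\mathbf W=\mathbf W^{(j)}$ proves the nonincreasing property. Taking a minimizer of $F_\theta$ and summing over $j$ gives $g_\theta-\min F_\theta\le4\Lambda\rho/(2T)\le\tau/2$. ∎

### D. The convergence to the global minimum

*Theorem 5:* The output of algorithm 1 satisfies
$$F(\hat{\mathbf W})\le F^*+\Delta(\hat{\mathbf W})+\tau.$$
In particular, suppose $\lambda\ge\sigma_{k+1}$ in the uniform case, or $\sigma_{k+1}(\boldsymbol\beta^{-1/2}\mathbf A\boldsymbol\alpha^{-1/2})\le1$ for positive parameters, and use the splitting of lemma 1. Then, for every $\varphi$ as in eq. 7, algorithm 1 comes within $\tau$ of the global minimum by solving at most $(7\rho/\sqrt\tau)^d$ convex problems.

*Proof:* Let $\mathbf W^*$ minimize $F$. By theorem 1, some $\theta^*\in\mathcal N$ has $\|\Theta(\mathbf W^*)-\theta^*\|^2\le\tau$. By theorems 3 and 4,
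$$F(\hat{\mathbf W})-\Delta(\hat{\mathbf W})\le\min_{\theta\in\mathcal N}g_\theta\le g_{\theta^*}\le F_{\theta^*}(\mathbf W^*)+\frac\tau2\le F^*+\tau.$$
Under either stated condition, lemma 1 gives $t=0$. ∎

For eq. 2, the last two steps of algorithm 2 remove one of the $R$ terms of $\Delta$. This gives the main upper bound.

*Theorem 6:* For every nonnegative $\mathbf A$ and every $\lambda\ge0$, algorithm 2 returns $\mathbf W\ge\mathbf 0$ with
$$J(\mathbf W)\le J^*+\frac{R-1}2(\sigma_{k+1}-\lambda)_+^2+\epsilon\sigma_1^2.$$
It makes at most $(14R/\sqrt\epsilon)^d\,\lceil128R^{5/2}/\epsilon\rceil$ updates, a number independent of $M$ and $N$. For fixed $R$ and $k$ and rational input, rational factors with this guarantee can be computed deterministically in time polynomial in the input length and $1/\epsilon$.

*Proof:* If $\lambda>\sigma_1$, then $\mathbf K\succeq\mathbf 0$, and $\mathbf W=\mathbf 0$ is optimal by eq. 4. Otherwise, lemma 2 and theorem 5 give
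$$(J-\Delta)(\hat{\mathbf W})\le J^*+\tau.$$
Let $s_r=\sigma_r(\hat{\mathbf B}\hat{\mathbf C})$. Recall that $\mathbf W_1$ minimizes $J$ among the nonnegative multiples of $\hat{\mathbf W}$.

*Case 1:* $s_1\ge t$. Then $\Delta(\hat{\mathbf W})\le\frac{R-1}2t^2$, so $\mathbf W_1$ satisfies the bound.

*Case 2:* $s_1<t$. For $a\ge0$ with $as_1\le t$, eq. 4 gives
$$(J-\Delta)(\sqrt a\,\hat{\mathbf W})=\tfrac12\|\mathbf A\|_F^2-\tfrac R2t^2+a\ell,\qquad\ell=\tfrac12\operatorname{tr}(\hat{\mathbf W}^T\mathbf K\hat{\mathbf W})+t\sum_rs_r.$$

Suppose $\ell<0$. Then $s_1>0$, since $\hat{\mathbf B}\hat{\mathbf C}=\mathbf 0$ would give $\ell=\frac\lambda2\|\hat{\mathbf W}\|_F^2$. Increasing $a$ from $1$ to $t/s_1$ decreases $J-\Delta$ and makes the largest singular value of the product equal to $t$. The argument of case 1 now applies.

Suppose $\ell\ge0$. Taking $a=1$ gives $\frac12\|\mathbf A\|_F^2-\frac R2t^2\le J^*+\tau$. Since $\mathbf A\ge\mathbf 0$, we have $|\mathbf u_1|^T\mathbf A|\mathbf v_1|=\sigma_1$. As $t\le\sigma_1-\lambda$,
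$$J(\mathbf W_2)=\tfrac12\|\mathbf A\|_F^2-\tfrac12(\sigma_1-\lambda)^2\le J^*+\tau+\tfrac{R-1}2t^2.$$

The number of updates follows from theorem 1 and $\Lambda\le16R^{3/2}\sigma_1$.

For the bit complexity, note that $G_\theta$ can be evaluated to any precision in polynomial time. Indeed, this holds for the singular value decomposition [20], and the minimum in eq. 10 is a semialgebraic problem in a fixed number of variables [21]. A convex function with such an evaluation oracle can be minimized over the convex body $\Omega$, to any prescribed additive accuracy, in polynomial time [22, Theorem 4.3.13]. We use that method in place of eq. 12, and run the algorithm with $\epsilon/2$ to leave room for rounding the output. ∎

Each update costs $O(R\operatorname{nnz}(\mathbf A)+(M+N)R(R+k))$ arithmetic operations and one projection of an $R\times R$ matrix, where $\operatorname{nnz}$ counts nonzero entries. So for fixed $R$, $k$, and $\epsilon$, the work that follows the partial singular value decomposition is linear in the size of the data.

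Above the threshold the guarantee is also a relative one. With $s=\|\mathbf{BC}\|_2$ we have $J\ge\frac12(\sigma_1-s)^2+\lambda s$, and hence
$$J^*\ge\lambda\sigma_1/2\qquad\text{for }\lambda\le\sigma_1.\tag{16}$$
Thus for positive $\lambda\ge\sigma_{k+1}$, the output has value at most $(1+2\epsilon\sigma_1/\lambda)J^*$.

### E. The determination of the regularization parameter

The default $\lambda=\sigma_{R+1}$ needs no knowledge of the noise. The next theorem shows that it is at most the noise level. It also shows that when the signal is strong enough, algorithm 2 solves even the unregularized problem globally.

*Theorem 7:* Let $\mathbf A=\mathbf B_0\mathbf C_0+\mathbf Z$, where $\mathbf B_0,\mathbf C_0\ge\mathbf 0$ have inner dimension $R$. Let $\mathbf W_0=[\mathbf B_0;\mathbf C_0^T]$, $\delta=\|\mathbf Z\|_2$, and $k=R$. Then $\sigma_{R+1}\le\delta$. For $0\le\lambda\le\sigma_1$, the matrix $\hat{\mathbf W}$ in algorithm 2 satisfies
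$$\|\hat{\mathbf B}\hat{\mathbf C}-\mathbf B_0\mathbf C_0\|_F\le\sqrt{2R}\,\delta+\sqrt{3R\delta^2+\lambda\|\mathbf W_0\|_F^2+2\tau}.$$
If $\lambda=0$, $2\tau\le\delta^2$, and $\sigma_R(\mathbf B_0\mathbf C_0)\ge5\sqrt R\,\delta$, then $J(\hat{\mathbf W})\le J^*+\tau$.

*Proof:* Weyl's inequality gives $t\le\sigma_{R+1}\le\delta$. Put $\mathbf X=\hat{\mathbf B}\hat{\mathbf C}-\mathbf B_0\mathbf C_0$. By lemma 2 and theorem 5, $J(\hat{\mathbf W})\le J(\mathbf W_0)+R\delta^2/2+\tau$. Therefore
$$\|\mathbf X\|_F^2-2\langle\mathbf Z,\mathbf X\rangle\le R\delta^2+\lambda\|\mathbf W_0\|_F^2+2\tau.$$
Since $\mathbf X$ has rank at most $2R$, we have $\langle\mathbf Z,\mathbf X\rangle\le\sqrt{2R}\,\delta\|\mathbf X\|_F$. Completing the square proves the bound.

Under the last assumptions, $\|\mathbf X\|_F\le4\sqrt R\,\delta$. Then $\sigma_R(\hat{\mathbf B}\hat{\mathbf C})\ge\delta\ge t$, so $\Delta(\hat{\mathbf W})=0$ in theorem 5. ∎

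The L-curve criterion can also be optimized globally over the tractable range. Write $J_\lambda$ and $J_\lambda^*$ for the objective and the minimum of eq. 2. For a slope $\gamma>0$, put $\Psi(\lambda)=(J^*_\lambda)^{1+\gamma}/\lambda^\gamma$. This is the value function form, studied by Ito, Jin, and Takeuchi [23], of the criterion in [6], [24].

*Theorem 8:* Let $0<\lambda_0\le\sigma_1$ and $\lambda_0\ge\sigma_{k+1}$, and fix $R$, $k$, and $\gamma$. In time polynomial in the input length, $\sigma_1/\lambda_0$, and $1/\epsilon$, one can find $\lambda\in[\lambda_0,\sigma_1]$ and $\mathbf W\ge\mathbf 0$ with
$$J_\lambda(\mathbf W)^{1+\gamma}/\lambda^\gamma\le(1+\epsilon)^{1+2\gamma}\min_{[\lambda_0,\sigma_1]}\Psi.$$
If $\lambda$ is an interior minimizer of $\Psi$, every global minimizer of $J_\lambda$ satisfies the L-corner equation $\lambda\|\mathbf W\|_F^2=\gamma\|\mathbf A-\mathbf{BC}\|_F^2$.

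*Proof:* For each $\lambda_j=\lambda_0(1+\epsilon)^j\le\sigma_1$, use theorem 6 and eq. 16 to solve eq. 2 within a factor $1+\epsilon$, and keep the pair with the smallest left-hand side. Since $J_\lambda^*$ is nondecreasing, rounding $\lambda$ down to the grid increases $\Psi$ by at most $(1+\epsilon)^\gamma$. The inexact solution costs another factor $(1+\epsilon)^{1+\gamma}$.

For the last claim, the function $\mu\mapsto J_\mu(\mathbf W)^{1+\gamma}/\mu^\gamma$ lies above $\Psi$ and touches it at $\lambda$. Its derivative therefore vanishes at $\lambda$, which is the stated equation. ∎

## V. DISCUSSION ON THE OPTIMALITY OF ALGORITHM 2

### A. The threshold and the constant

We now show that the middle term of eq. 3 is unavoidable. The following lemma is proved in appendix A.

*Lemma 4:* Fix a rational $0<\eta<1$. Given a rational matrix $\mathbf P\succeq\mathbf 0$ with polynomially bounded entries, it is NP-hard to distinguish between:

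- *Yes:* $\mathbf z^T\mathbf{Pz}\le\eta$ for some unit vector $\mathbf z\ge\mathbf 0$.
- *No:* $\mathbf z^T\mathbf{Pz}\ge2\|\mathbf z\|^2$ for all $\mathbf z\ge\mathbf 0$.

As in [12], our reduction makes a signed matrix nonnegative by adding a large term of rank one. We place this term near the kernel of a quadratic form, so that the gap of lemma 4 passes almost unchanged to the regularized objective.

*Theorem 9:* Fix $R\ge2$, $k\ge1$, and $0\le c<(R-1)/2$. Unless P = NP, no algorithm that runs in time polynomial in the input length and $1/\epsilon$ always returns nonnegative factors for eq. 2 with
$$J\le J^*+c\,(\sigma_{k+1}-\lambda)_+^2+\epsilon\sigma_1^2.$$
This holds even for nonnegative positive semidefinite $N\times N$ matrices $\mathbf A$ with $\lambda\ge(1-1/N)\sigma_{k+1}$.

*Proof:* Choose a rational $\eta>0$ so small that $c+2\eta<(R-1)(\frac12-3\eta)$. Take an instance of lemma 4. Let $\mathbf P$, of order $n$, be the block diagonal matrix made of $R-1$ copies of it. The No condition is preserved. In the Yes case there are unit vectors $\mathbf z_1,\dots,\mathbf z_{R-1}\ge\mathbf 0$ with disjoint supports and $\mathbf z_j^T\mathbf{Pz}_j\le\eta$.

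*Construction.* Let $\kappa\ge\max(1,\|\mathbf P\|_2)$ be a polynomially bounded integer, and let $N=3n$. Define a symmetric $N\times N$ matrix $\mathbf H$ by its quadratic form at $\boldsymbol\xi=(\mathbf x,\mathbf y,\mathbf y')$:
$$\boldsymbol\xi^T\mathbf H\boldsymbol\xi=\mathbf v^T\mathbf{Pv}+\kappa\|\mathbf x-\mathbf v\|^2-\|\mathbf x\|^2,\qquad\mathbf v=(\mathbf y-\mathbf y')/\eta.$$
Then $\mathbf H\succeq-\mathbf I$, and the leading $n\times n$ block of $\mathbf H$ is diagonal. Let $\lambda\ge\max(N,\|\mathbf H\|_2)$ be a polynomially bounded integer, and let $\mu=\eta/(\kappa n)$. With $\mathbf 1$ the all-ones vector, put
$$\mathbf Q=\lambda\mathbf I-\mathbf H,\qquad\mathbf w=\Big(\mu\mathbf 1,\ \frac\lambda\mu\mathbf 1,\ \frac\lambda\mu\mathbf 1\Big),\qquad\mathbf A=\mathbf Q+\mathbf{ww}^T.$$

We have $\mathbf 0\preceq\mathbf Q\preceq(\lambda+1)\mathbf I$, so $\mathbf A\succeq\mathbf 0$ and its diagonal is nonnegative. The off-diagonal entries in the leading block of $\mathbf A$ equal $\mu^2$. At every other off-diagonal position, $w_iw_j\ge\lambda\ge|H_{ij}|$. Thus $\mathbf A\ge\mathbf 0$.

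By Weyl's inequality, $\sigma_{k+1}\le\sigma_2\le\lambda+1$. Hence $(\sigma_{k+1}-\lambda)_+\le1$ and $\lambda\ge(1-1/N)\sigma_{k+1}$. Also $\mathbf w^T\mathbf{Hw}=(\kappa-1)n\mu^2\le\eta$. Put $J_0=\frac12\|\mathbf Q\|_F^2+\lambda\|\mathbf w\|^2$.

*Case 1: No.* For $\mathbf x\ge\mathbf 0$ and any $\mathbf v$,
$$2\|\mathbf x\|^2\le\mathbf x^T\mathbf{Px}\le2\mathbf v^T\mathbf{Pv}+2\kappa\|\mathbf x-\mathbf v\|^2.$$
So $\boldsymbol\xi^T\mathbf H\boldsymbol\xi\ge0$ whenever $\boldsymbol\xi\ge\mathbf 0$. Since $\mathbf Q\succeq\mathbf 0$, all vectors $\mathbf b,\mathbf c\ge\mathbf 0$ satisfy
$$2\mathbf b^T\mathbf{Qc}\le\mathbf b^T\mathbf{Qb}+\mathbf c^T\mathbf{Qc}\le\lambda(\|\mathbf b\|^2+\|\mathbf c\|^2).$$
Summing over the factors gives $\langle\mathbf Q,\mathbf{BC}\rangle\le\frac\lambda2\|\mathbf W\|_F^2$. Therefore every $\mathbf W\ge\mathbf 0$ has
$$J(\mathbf W)\ge\tfrac12\|\mathbf Q\|_F^2+\langle\mathbf Q,\mathbf{ww}^T-\mathbf{BC}\rangle+\tfrac\lambda2\|\mathbf W\|_F^2\ge\tfrac12\|\mathbf Q\|_F^2+\mathbf w^T\mathbf{Qw}\ge J_0-\eta.$$

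*Case 2: Yes.* The vectors $\boldsymbol\xi_j=(\mathbf z_j,\eta\mathbf z_j,\mathbf 0)$ are nonnegative and mutually orthogonal. They satisfy $\boldsymbol\xi_j^T\mathbf H\boldsymbol\xi_j\le\eta-1$ and $\|\boldsymbol\xi_j\|^2=1+\eta^2$. Taking $\mathbf B=\mathbf C^T=[\mathbf w,\boldsymbol\xi_1,\dots,\boldsymbol\xi_{R-1}]$ gives
$$J^*\le J_0+\sum_j\Big(\boldsymbol\xi_j^T\mathbf H\boldsymbol\xi_j+\tfrac12\|\boldsymbol\xi_j\|^4\Big)\le J_0-(R-1)\big(\tfrac12-3\eta\big)<J_0-c-2\eta.$$

Now run the supposed algorithm with $\epsilon=\eta/\|\mathbf A\|_F^2$, for which $1/\epsilon$ is polynomially bounded. Its output has value at most $J^*+c+\eta$. That value is less than $J_0-\eta$ in case 2, and it is at least $J_0-\eta$ in case 1. This decides the problem of lemma 4. ∎

Taking $c=0$ shows that the threshold $\lambda=\sigma_{k+1}$ is sharp.

### B. The number of auxiliary functions

Eq. 15 approximates $J$ with $O(\tau^{-d/2})$ convex functions. No other choice of convex functions gives a smaller exponent.

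*Theorem 10:* Let $k\ge1$, $\mathbf A=\operatorname{diag}(\mathbf I_k,\mathbf 0_{R\times R})$, $0\le\lambda<1/4$, and $\rho=2R$, so that $\lambda\ge\sigma_{k+1}$. There is $c_0>0$ such that, whenever convex functions $f_1,\dots,f_m$ satisfy $|J-\min_if_i|\le\tau$ on $\Omega$, we have $m\ge c_0\tau^{-d/2}$.

*Proof:* Consider the $d$-dimensional affine space $\mathbf B=[\mathbf Y;\frac12\mathbf I+\mathbf D]$, $\mathbf C^T=[\mathbf Y;\frac12\mathbf I-\mathbf D]$, with $\mathbf D$ symmetric. On it, $\mathbf S(\mathbf W)=\frac14\mathbf I+\mathbf Y^T\mathbf Y+\mathbf D^2$ and $\mathbf D(\mathbf W)=\mathbf D$. By eq. 4 and eq. 5, the second-order part of $J$ at $(\mathbf Y,\mathbf D)=\mathbf 0$ is
$$(\lambda-\tfrac34)\|\mathbf Y\|_F^2+(\lambda-\tfrac14)\|\mathbf D\|_F^2,$$
which is negative definite. Shift the base point slightly into the interior of $\Omega$. By continuity of the Hessian, there are a $d$-dimensional ball in $\Omega$ and $c_1>0$ such that, on the ball,
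$$J\big(\tfrac12(\mathbf W+\mathbf W')\big)\ge\tfrac12J(\mathbf W)+\tfrac12J(\mathbf W')+c_1\|\mathbf W-\mathbf W'\|_F^2.$$
If the same $f_i$ attains the minimum at $\mathbf W$ and at $\mathbf W'$, its convexity forces $c_1\|\mathbf W-\mathbf W'\|_F^2\le2\tau$. So the ball is covered by $m$ sets of diameter at most $\sqrt{2\tau/c_1}$. Comparing volumes completes the proof. ∎

Because $d$ grows quadratically with $R$, the grid is large unless $R$ is very small, and we make no claim about practical speed. Theorem 9 is a worst-case statement over all $\lambda$, and it leaves open the best constant for $\lambda=0$ alone.

## VI. CONCLUSION

We have determined how Tikhonov regularization affects the global solvability of NMF with a fixed number of factors. First, once the parameter reaches $\sigma_{k+1}$, the objective is the lower envelope of a low-dimensional family of jointly convex functions. Additive update rules then find the global minimum to any accuracy, under any convex auxiliary constraints. Second, below this value, the best additive error that can be guaranteed in fully polynomial time is exactly $\frac{R-1}2(\sigma_{k+1}-\lambda)^2$, unless P = NP.

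## APPENDIX A
## PROOF OF LEMMA 4

An instance of Label Cover consists of a bipartite graph without isolated vertices, a label set $\{1,\dots,q\}$, and a map $\pi_e$ from labels to labels for each edge $e=(u,v)$. A labeling $l$ satisfies $e$ if $\pi_e(l(u))=l(v)$. By the PCP theorem [25] and parallel repetition [26], for every $\zeta>0$ there is $q$ for which the following is NP-hard: decide whether some labeling satisfies all edges, or every labeling satisfies at most a fraction $\zeta$ of them. We take $\zeta=\eta/8$. Encoding such games as quadratic programs goes back to [27], [28].

Let $p$ be twice the number of edges. The vector $\mathbf z$ has $p$ blocks $\mathbf z_{e,w}\in\mathbb R^q$, one for each edge $e$ and endpoint $w$. For each vertex $w$, select one of its blocks and call it $\mathbf z_w$. Let $m_1,\dots,m_p$ be the sums of the entries of the blocks. Let $\boldsymbol\Pi_e$ be the matrix that maps the $i$-th coordinate vector to the $\pi_e(i)$-th. Define
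$$\Phi_1=\sum_e\sum_{w\in e}\|\mathbf z_{e,w}-\mathbf z_w\|^2,\qquad\Phi_2=\sum_{e=(u,v)}\|\boldsymbol\Pi_e\mathbf z_u-\mathbf z_v\|^2,\qquad\Phi_3=\sum_{i<j}(m_i-m_j)^2,$$
$$\mathbf z^T\mathbf{Pz}=\frac{8\zeta}p(\mathbf 1^T\mathbf z)^2+4(\Phi_1+\Phi_2+\Phi_3).$$
Then $\mathbf P$ is rational and positive semidefinite, with polynomially bounded entries.

Suppose a labeling satisfies all edges. Let each block be the coordinate vector of the label of its vertex. Then $\Phi_1=\Phi_2=\Phi_3=0$ and $\mathbf 1^T\mathbf z=\|\mathbf z\|^2=p$. So $\mathbf z^T\mathbf{Pz}=\eta\|\mathbf z\|^2$.

Suppose instead that every labeling satisfies at most a fraction $\zeta$ of the edges. Let $\mathbf z\ge\mathbf 0$ be nonzero, and put $m=\max_jm_j$. Label the vertices independently, using at $w$ a probability vector that is entrywise at least $\mathbf z_w/m$. The edge $e=(u,v)$ is satisfied with probability at least $\langle\boldsymbol\Pi_e\mathbf z_u,\mathbf z_v\rangle/m^2$.

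Nonnegativity gives $\|\boldsymbol\Pi_e\mathbf z_u\|\ge\|\mathbf z_u\|$. Also $\|\mathbf z_w\|^2\ge\frac12\|\mathbf z_{e,w}\|^2-\|\mathbf z_{e,w}-\mathbf z_w\|^2$. Hence
$$\zeta pm^2\ge2\sum_e\langle\boldsymbol\Pi_e\mathbf z_u,\mathbf z_v\rangle\ge\sum_e\big(\|\mathbf z_u\|^2+\|\mathbf z_v\|^2\big)-\Phi_2\ge\tfrac12\|\mathbf z\|^2-\Phi_1-\Phi_2.$$
Let $\bar m=\mathbf 1^T\mathbf z/p$. Then $p(m-\bar m)^2\le\sum_j(m-m_j)^2\le\Phi_3$, so $pm^2\le2(\mathbf 1^T\mathbf z)^2/p+2\Phi_3$. Since $2\zeta\le1$,
$$\tfrac12\|\mathbf z\|^2\le\frac{2\zeta}p(\mathbf 1^T\mathbf z)^2+\Phi_1+\Phi_2+\Phi_3=\tfrac14\,\mathbf z^T\mathbf{Pz}.\qquad∎$$

## REFERENCES

[1] D. D. Lee and H. S. Seung, "Learning the parts of objects by non-negative matrix factorization," *Nature*, vol. 401, 1999.

[2] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," in *Proc. NIPS*, 2000.

[3] V. P. Pauca, J. Piper, and R. J. Plemmons, "Nonnegative matrix factorization for spectral data analysis," *Linear Algebra Appl.*, vol. 416, 2006.

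[4] A. Mirzal, "A converged algorithm for Tikhonov regularized nonnegative matrix factorization with automatic regularization parameters determination," arXiv preprint, May 2012.

[5] C.-J. Lin, "On the convergence of multiplicative update algorithms for nonnegative matrix factorization," *IEEE Trans. Neural Netw.*, vol. 18, 2007.

[6] S. Oraintara, W. C. Karl, D. A. Castañon, and T. Q. Nguyen, "A method for choosing the regularization parameter in generalized Tikhonov regularized linear inverse problems," in *Proc. ICIP*, 2000.

[7] R. Zhao and V. Y. F. Tan, "A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization," arXiv:1609.00951.

[8] J. E. Cohen and V. Leplat, "Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models," arXiv:2403.18517.

[9] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, vol. 20, 2009.

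[10] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *Proc. STOC*, 2012.

[11] A. Moitra, "A singly-exponential time algorithm for computing nonnegative rank," arXiv:1205.0044.

[12] A. Vandaele, "Strong NP-hardness of rank-2 nonnegative matrix factorization," arXiv:2610.21874.

[13] B. D. Haeffele and R. Vidal, "Structured low-rank matrix factorization: Global optimality, algorithms, and applications," arXiv:1708.07850.

[14] A. Bhaskara, S. Mahabadi, M. R. Pittu, A. Vakilian, and D. P. Woodruff, "Guessing efficiently for constrained subspace approximation," arXiv:2504.20883.

[15] F. Ban, D. P. Woodruff, and R. Zhang, "Regularized weighted low rank approximation," in *Proc. NeurIPS*, 2019.

[16] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, vol. 57, 1992.

[17] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," *J. ACM*, vol. 62, 2015.

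[18] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht, "Low-rank solutions of linear matrix equations via Procrustes flow," in *Proc. ICML*, 2016.

[19] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[20] V. Y. Pan and Z. Q. Chen, "The complexity of the matrix eigenproblem," in *Proc. STOC*, 1999.

[21] J. Renegar, "On the computational complexity of approximating solutions for real algebraic formulae," *SIAM J. Comput.*, vol. 21, 1992.

[22] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[23] K. Ito, B. Jin, and T. Takeuchi, "A regularization parameter for nonsmooth Tikhonov regularization," *SIAM J. Sci. Comput.*, vol. 33, 2011.

[24] T. Regińska, "A regularization parameter in discrete ill-posed problems," *SIAM J. Sci. Comput.*, vol. 17, 1996.

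[25] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[26] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[27] U. Feige and L. Lovász, "Two-prover one-round proof systems: Their power and their problems," in *Proc. STOC*, 1992.

[28] M. Bellare and P. Rogaway, "The complexity of approximating a nonlinear program," *Math. Program.*, vol. 69, 1995.
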